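\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}

\begin{document}

\title{Operator steps in the Landweber iteration and exact relaxation conditions for periodic projections onto affine subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thao proved that the Landweber iteration with variable step sizes converges strongly to the nearest least-squares solution when one exists, and escapes to infinity otherwise. This covers relaxed alternating projections between two affine subspaces. We extend the theorem from scalar steps to operator steps, under a sharp condition on their non-scalar part. We then characterize the relaxation sequences that give the same behavior for periodic projections onto three or more affine subspaces, with no assumption of consistency or closed range. For nonincreasing coefficients $\alpha_n\in[0,2)$, the characterization covers every periodic order that uses the subspaces equally often. Besides $\sum\alpha_n=\infty$, the necessary and sufficient condition is either $\alpha_n=O(n^{-1/3})$ or $\alpha_n=O(n^{-1/5})$, and a finite test on the order decides which. Palindromic orders attain the second condition, and no periodic order of this kind does better.
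\end{abstract}

\section{Introduction}

All Hilbert spaces are real. For a closed affine subspace $W$ of a Hilbert space $H$, let $P_W$ be the orthogonal projection onto $W$ and $P_W^\alpha:=I+\alpha(P_W-I)$. Given a closed linear subspace $U$, Thao \cite{Thao} identifies the alternating projections $u^{(n+1)}=P_UP_W^{\alpha_n}u^{(n)}$ on $U$ as an instance of the Landweber iteration
\begin{equation}\label{LW}
u^{(n+1)}=u^{(n)}-\alpha_nQ^*(Qu^{(n)}-w),\qquad n\ge0,
\end{equation}
where $Q:U\to\hat U$ is a nonzero bounded operator between Hilbert spaces and $w\in\hat U$. Let $M_{Q,w}$ be the set of minimizers of $\|Qu-w\|$, and let
\[
\mathscr R:=\Big\{(\lambda_n)\in[0,1]^{\mathbb N}:\ \textstyle\sum_n\lambda_n(1-\lambda_n)=\infty\Big\}.
\]
Theorem 4.1 of \cite{Thao} states that \eqref{LW} has the following property whenever $(\alpha_n)\in 2\|Q\|^{-2}\mathscr R$.

\begin{property}\label{P}
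For every initial iterate $u^{(0)}$:
\begin{itemize}
\item[(i)] if $M_{Q,w}\neq\emptyset$, then $u^{(n)}\to P_{M_{Q,w}}u^{(0)}$ in norm;
\item[(ii)] if $M_{Q,w}=\emptyset$, then $\|u^{(n)}\|\to\infty$.
\end{itemize}
\end{property}

Our purpose is to extend this theorem so that it covers any finite number of affine subspaces. A sweep of relaxed projections through several subspaces is generally not of the form \eqref{LW}. It is, however, always of the form
\begin{equation}\label{OP}
u^{(n+1)}=u^{(n)}-Q^*(\alpha_nI+E_n)(Qu^{(n)}-w),\qquad n\ge0,
\end{equation}
with bounded operators $E_n$ on $\hat U$. These operators need not be self-adjoint, commute with $QQ^*$, or have summable norms.

Theorem \ref{main} establishes Property \ref{P} for \eqref{OP}, and reduces to Thao's theorem when $E_n=0$. Its central hypothesis is that, over every interval of indices, the sum of the $\|E_k\|$ grows at most like the square root of the sum of the $\alpha_k$. This hypothesis cannot be weakened. For projections, it leads to the necessary and sufficient conditions of Theorem \ref{proj}.

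Section 2 puts periodic projections in the form \eqref{OP}. Section 3 proves the convergence theorem and its sharpness. Section 4 returns to projections. Earlier work is discussed at the ends of Sections 3 and 4. Throughout, $\mathcal N$ and $\mathcal R$ denote null space and range, $C$ is a constant that may change from line to line, and
\[
A:=Q^*Q,\qquad G:=QQ^*,\qquad S_n:=\sum_{k<n}\alpha_k .
\]

\section{From periodic projections to operator steps}

\subsection{Least-squares representation of a sweep}

Let $W_1,\dots,W_N$ be closed affine subspaces of $H$ with directions $V_1,\dots,V_N$. A \emph{word} is a list $\omega=(i_1,\dots,i_L)$ in which each of the letters $1,\dots,N$ occurs the same number $\nu\ge1$ of times. We study the iteration
\begin{equation}\label{sweep}
u^{(n+1)}=P_{W_{i_L}}^{\alpha_n}\cdots P_{W_{i_1}}^{\alpha_n}u^{(n)},\qquad n\ge0.
\end{equation}
Following \cite{Thao}, set $\hat U_i:=V_i^\perp$, $Q_i:=P_{V_i^\perp}:H\to\hat U_i$ and $w_i:=P_{W_i}0$. Then
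\[
Q_iQ_i^*=I,\qquad P_{W_i}^\alpha u=u-\alpha Q_i^*(Q_iu-w_i).
\]
Conversely, any $Q_i:H\to\hat U_i$ with $Q_iQ_i^*=I$ and any $w_i\in\hat U_i$ define an affine subspace $W_i=\{u:Q_iu=w_i\}$ for which this formula holds. The choice $\hat U_i=\{0\}$ gives $W_i=H$.

Let $\hat U:=\bigoplus_i\hat U_i$, $Qu:=(Q_iu)_i$ and $w:=(w_i)_i$. We call such a $Q$ a \emph{projection system}. It satisfies $\|G\|\le N$, and $M_{Q,w}$ is the set of minimizers of $\sum_i\operatorname{dist}(u,W_i)^2$.

For an operator $\Lambda$ on $\hat U$, define $T_\Lambda u:=u-Q^*\Lambda(Qu-w)$. Since
\begin{equation}\label{misfit}
QT_\Lambda u-w=(I-G\Lambda)(Qu-w),
\end{equation}
we have $T_{\Lambda'}T_\Lambda=T_{\Lambda+\Lambda'-\Lambda'G\Lambda}$. Also $P_{W_i}^\alpha=T_{\alpha\Pi_i}$, where $\Pi_i$ projects $\hat U$ onto $\hat U_i$. By induction, \eqref{sweep} reads $u^{(n+1)}=T_{\Lambda(\alpha_n)}u^{(n)}$ with
\begin{equation}\label{Lambda}
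\Lambda(\alpha)=\sum_{r=1}^L(-1)^{r-1}\alpha^r\Lambda_r,\qquad
\Lambda_r:=\sum_{k_1>\dots>k_r}\Pi_{i_{k_1}}G\,\Pi_{i_{k_2}}G\cdots G\,\Pi_{i_{k_r}}.
\end{equation}

Every $T_\Lambda$ displaces points along $\mathcal R(Q^*)\subset\mathcal N(Q)^\perp$, whereas a nonempty $M_{Q,w}$ is a translate of $\mathcal N(Q)$. Hence
\begin{equation}\label{restart}
P_{M_{Q,w}}T_\Lambda=P_{M_{Q,w}}.
\end{equation}
Finitely many initial steps can therefore be discarded when proving Property \ref{P}.

\subsection{The second-order term}

Clearly $\Lambda_1=\nu I$. Let $\nu_{ij}$ be the number of pairs $k>l$ with $i_k=i$ and $i_l=j$, and put
\[
K_{ij}:=\tfrac12(\nu_{ij}-\nu_{ji}),\qquad G_K:=\sum_{i,j}K_{ij}\Pi_iG\Pi_j=-G_K^*.
\]
We have $\nu_{ij}+\nu_{ji}=\nu^2$ for $i\ne j$, $\nu_{ii}=\nu(\nu-1)/2$ and $\sum_i\Pi_iG\Pi_i=I$. Thus $\Lambda_2=\frac{\nu^2}2G-\frac\nu2I+G_K$, and
\begin{equation}\label{second}
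\Lambda(\alpha)=g_\alpha(G)-\alpha^2G_K+O(\alpha^3),\qquad
g_\alpha(\zeta):=\nu\alpha+\tfrac\nu2\alpha^2-\tfrac{\nu^2}2\alpha^2\zeta.
\end{equation}
We call $\omega$ \emph{neutral} if
\[
K_{ij}+K_{jl}+K_{li}=0\qquad\text{for all }i,j,l.
\]
Every palindrome has $K=0$ and is neutral. The cyclic word $(1,\dots,N)$ is not neutral when $N\ge3$. For a neutral word, $K_{ij}=\nu(\chi_j-\chi_i)$ with $\chi_j:=K_{1j}/\nu$. Define
\begin{equation}\label{sX}
(s,X):=\begin{cases}\big(3,\ \sum_i\chi_i\Pi_i\big)&\text{if $\omega$ is neutral},\\ (2,\ 0)&\text{otherwise.}\end{cases}
\end{equation}
In the neutral case $G_K=\nu(GX-XG)$, and a change of variable removes this term.

\begin{lemma}\label{normal}
There are $a_0>0$ and operator power series $D(\alpha),F(\alpha)$ such that, whenever $0\le\alpha_n\le a_0$, the vectors $\tilde u^{(n)}:=T_{\alpha_nX}u^{(n)}$ satisfy
\begin{equation}\label{nf}
\begin{gathered}
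\tilde u^{(n+1)}=\tilde u^{(n)}-Q^*\big(g_{\alpha_n}(G)+E_n\big)(Q\tilde u^{(n)}-w),\\
E_n=\alpha_n^sD(\alpha_n)+(\alpha_{n+1}-\alpha_n)F(\alpha_n).
\end{gathered}
\end{equation}
Both series converge absolutely at $a_0$. The number $a_0$ and the bounds on their absolute sums depend only on $\omega$. Their coefficients are polynomials in $G,\Pi_1,\dots,\Pi_N$, and $F=0$ if $X=0$. If $\omega$ is not neutral, then $D(0)=-G_K$. If it is neutral, then
\begin{equation}\label{third}
\langle q,D(0)q\rangle=\langle q,\Lambda_3q\rangle+\nu\|GXq\|^2,\qquad q\in\mathcal N(G).
\end{equation}
\end{lemma}

\begin{proof}
As $\|G\|\le N$, we can choose $a_0$, depending only on $\omega$, so that $a_0\|GX\|\le1/2$. Write $\Lambda=\Lambda(\alpha_n)$ and $x=Qu^{(n)}-w$. By \eqref{misfit}, $x=(I-\alpha_nGX)^{-1}(Q\tilde u^{(n)}-w)$ and
\[
\tilde u^{(n+1)}-\tilde u^{(n)}=-Q^*\big[(I-\alpha_nXG)\Lambda+(\alpha_{n+1}-\alpha_n)X(I-G\Lambda)\big]x.
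\]
Set $F(\alpha):=X(I-G\Lambda(\alpha))(I-\alpha GX)^{-1}$. By \eqref{second} and the Neumann series,
\[
(I-\alpha XG)\Lambda(\alpha)(I-\alpha GX)^{-1}
=g_\alpha(G)+\alpha^2\big(\nu(GX-XG)-G_K\big)+O(\alpha^3).
\]
This has the form $g_\alpha(G)+\alpha^sD(\alpha)$, which proves all claims except \eqref{third}. In the neutral case,
\[
D(0)=\Lambda_3+XG\Lambda_2-\Lambda_2GX+\nu(GX)^2-\nu XG^2X.
\]
If $Gq=0$, then $(\Lambda_2-\Lambda_2^*)q=2G_Kq=2\nu GXq$. The last four terms therefore contribute $2\nu\|GXq\|^2-\nu\|GXq\|^2$ to $\langle q,D(0)q\rangle$.
\end{proof}

\section{Landweber iteration with operator steps}

In this section $Q:U\to\hat U$ is an arbitrary bounded operator.

\subsection{Strong convergence}

We call a nonnegative sequence $(\beta_n)$ \emph{subordinate} to $(\alpha_n)$ if
\begin{gather}
\beta_n\le\epsilon_n\alpha_n+\eta_n\quad\text{for some }\epsilon_n,\eta_n\ge0\text{ with }\epsilon_n\to0,\ \textstyle\sum_n\eta_n<\infty,\label{S1}\\
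\sup_{m<n}\ \frac{\sum_{k=m}^{n-1}\beta_k}{\sqrt{1+S_n-S_m}}<\infty.\label{S2}
\end{gather}
We say that $(\beta_n)$ \emph{dominates} $(E_n)$ if there are fixed operators $D_i$ and scalars $b_{i,n}$ with
\begin{equation}\label{dom}
E_n=\sum_{i\ge0}b_{i,n}D_i,\qquad |b_{i,n}|\le\beta_n,\qquad\sum_{i\ge0}\|D_i\|<\infty.
\end{equation}
For example, $\beta_n=\|E_n\|$ dominates any sequence $(E_n)$ that lies in a finite-dimensional space of operators.

\begin{theorem}\label{main}
Let $Q\ne0$, $w\in\hat U$ and $(\alpha_n)\in2\|Q\|^{-2}\mathscr R$. Assume one of the following.
\begin{itemize}
\item[(a)] $\sum_n\|E_n\|^2/\mu_n<\infty$, where $\mu_n:=\alpha_n(2-\alpha_n\|Q\|^2)$. When $\mu_n=0$, we require $E_n=0$ and omit the term.
\item[(b)] $\sup_n\alpha_n\|Q\|^2<2$, and $(E_n)$ is dominated by a sequence subordinate to $(\alpha_n)$.
\end{itemize}
Then \eqref{OP} has Property \ref{P}. Moreover, the difference between the iterates of \eqref{OP} and \eqref{LW}, started at the same point, tends to zero even if $M_{Q,w}=\emptyset$.
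\end{theorem}

\subsubsection{Recurrence of misfit and deviation}\label{sec:rec}

To cover \eqref{nf} as well, we replace $\alpha_nI$ by $g_n(G)$, where $g_n$ is a real polynomial. We compare
\begin{equation}\label{pair}
u^{(n+1)}=T_{g_n(G)+E_n}u^{(n)}\quad\text{and}\quad v^{(n+1)}=T_{g_n(G)}v^{(n)},\qquad v^{(0)}=u^{(0)}.
\end{equation}
Put $\varphi_n(\zeta):=1-\zeta g_n(\zeta)$ and $p_{m,n}:=\prod_{m\le k<n}\varphi_k$. In every case below,
\begin{equation}\label{free}
|\varphi_n(t)|\le1\quad\text{and}\quad\lim_{n\to\infty}p_{m,n}(t)=0,\qquad 0<t\le\|Q\|^2,\ m\ge0.
\end{equation}
By the spectral theorem, $p_{m,n}(A)$ and $p_{m,n}(G)$ then converge strongly to the projections onto $\mathcal N(Q)$ and $\mathcal N(Q^*)$. Define
\[
x^{(n)}:=Qu^{(n)}-w,\qquad y^{(n)}:=Qv^{(n)}-w,\qquad d^{(n)}:=v^{(n)}-u^{(n)}.
\]
By \eqref{misfit}, $y^{(n)}=p_{0,n}(G)y^{(0)}$ converges to some $\bar y\in\mathcal N(Q^*)$.

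The sequence $(v^{(n)})$ has Property \ref{P}, as in \cite{Thao}. Indeed, if $u^*:=P_{M_{Q,w}}u^{(0)}$ exists, then $v^{(n)}-u^*=p_{0,n}(A)(u^{(0)}-u^*)\to0$. If $(v^{(n)})$ has a bounded subsequence, then a weak cluster point solves $Au=Q^*w$, because $Q^*y^{(n)}\to0$. In that case $M_{Q,w}\ne\emptyset$.

It therefore suffices to prove that $d^{(n)}\to0$. From $d^{(n+1)}=\varphi_n(A)d^{(n)}+Q^*E_nx^{(n)}$ we obtain
\begin{align}
d^{(n)}&=\sum_{k<n}Q^*p_{k+1,n}(G)E_kx^{(k)},\label{d}\\
z^{(n)}:=y^{(n)}-x^{(n)}=Qd^{(n)}&=\sum_{k<n}G\,p_{k+1,n}(G)E_kx^{(k)}.\label{z}
\end{align}

\subsubsection{Proof under condition (a)}

Here $g_n=\alpha_n$, and $1-\varphi_n(t)^2\ge\mu_nt$ on $[0,\|Q\|^2]$. Since $\sum\mu_n=\infty$, \eqref{free} holds. By telescoping,
\[
\sum_{k<n}\mu_k\,t\,p_{k+1,n}(t)^2\le\sum_{k<n}\big(p_{k+1,n}(t)^2-p_{k,n}(t)^2\big)\le1.
\]
Hence $\sum_{k<n}\mu_k\|Qp_{k+1,n}(A)h\|^2\le1$ for every unit vector $h$. Pairing the terms $k\ge m$ of \eqref{d} with $h$ and using the Cauchy--Schwarz inequality gives
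\[
\|d^{(n)}-p_{m,n}(A)d^{(m)}\|\le\kappa_m\max_{k<n}\|x^{(k)}\|,\qquad
\kappa_m^2:=\sum_{k\ge m}\|E_k\|^2/\mu_k.
\]
Choose $m$ with $\|Q\|\kappa_m\le1/2$. Then $\|x^{(n)}\|\le C+\frac12\max_{k<n}\|x^{(k)}\|$ for $n>m$, so $(x^{(n)})$ is bounded. For any $m$, we have $p_{m,n}(A)d^{(m)}\to0$ because $d^{(m)}\in\mathcal R(Q^*)$. Thus $\limsup_n\|d^{(n)}\|\le C\kappa_m$, and $\kappa_m\to0$.

\subsubsection{Sector estimates}

Under condition (b), we prove a more general statement.

\begin{proposition}\label{core}
Let $(\alpha_n)$ be nonnegative and bounded, with $S_n\to\infty$. Suppose that, for some $R>\|Q\|^2$, $\vartheta\in(0,\pi/2)$ and $c>0$,
\begin{equation}\label{sector}
|\varphi_n(\zeta)|\le e^{-c\alpha_n|\zeta|}\quad\text{and}\quad|g_n(\zeta)|\le C\alpha_n
\end{equation}
on the closed sector $\Delta:=\{\zeta:|\zeta|\le R,\ |\arg\zeta|\le\vartheta\}$. If $(E_n)$ is dominated by a sequence $(\beta_n)$ subordinate to $(\alpha_n)$, then the iterates \eqref{pair} satisfy $d^{(n)}\to0$.
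\end{proposition}

Note that \eqref{sector} implies \eqref{free}. Under (b), we can choose $R>\|Q\|^2$ and $\vartheta>0$ with $2c:=2\cos\vartheta-R\sup_n\alpha_n>0$. Then $|1-\alpha_n\zeta|^2\le1-2c\alpha_n|\zeta|$ on $\Delta$, which gives \eqref{sector}. So the proposition completes the proof of Theorem \ref{main}.

To prove the proposition, we complexify the spaces and set
\[
\psi_n(t):=\sum_{k<n}\beta_ke^{-ct(S_n-S_{k+1})}.
\]
By \eqref{sector}, $\sum_{k<n}\beta_k|p_{k+1,n}(\zeta)|\le\psi_n(|\zeta|)$ on $\Delta$.

\begin{lemma}\label{psi}
For $0<t\le R$, we have $\sup_n\psi_n(t)\le Ct^{-1/2}$ and $\lim_n\psi_n(t)=0$.
\end{lemma}

\begin{proof}
Since $t\alpha_k$ is bounded, replacing $S_{k+1}$ by $S_k$ changes each term by a bounded factor. By \eqref{S2},
\[
\psi_n(t)\le C\int_0^\infty ct\,e^{-ct\sigma}\sum_{\substack{k<n\\S_n-S_k\le\sigma}}\beta_k\,d\sigma
\le C\int_0^\infty ct\,e^{-ct\sigma}\sqrt{1+\sigma}\,d\sigma\le Ct^{-1/2}.
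\]
Comparison with an integral gives $\sum_{k<n}\alpha_ke^{-ct(S_n-S_k)}\le1/(ct)$. By \eqref{S1}, the terms $k\ge m$ of $\psi_n(t)$ thus add up to at most $Ct^{-1}\sup_{k\ge m}\epsilon_k+\sum_{k\ge m}\eta_k$, which is small for large $m$. The first $m$ terms vanish as $n\to\infty$.
\end{proof}

Let $\Gamma$ be the positively oriented boundary of $\Delta$. Since $t^{-1/2}$ is integrable at $0$, dominated convergence yields
\[
\delta_m:=\int_\Gamma\Psi_m(|\zeta|)\,|d\zeta|\longrightarrow0,\qquad\text{where }\Psi_m:=\sup_{n\ge m}\psi_n.
\]

\subsubsection{Residual extinction}

The spectrum of the self-adjoint operator $G$ lies in $[0,\|Q\|^2]$. Hence $Z(\zeta):=\zeta(\zeta I-G)^{-1}/(2\pi\mathrm i)$ is continuous and bounded on $\Gamma\setminus\{0\}$. For every polynomial $p$,
\[
G\,p(G)=\int_\Gamma p(\zeta)Z(\zeta)\,d\zeta.
\]
This follows from the spectral theorem, using Cauchy's formula at $t>0$ and $\int_\Gamma p\,d\zeta=0$ at $t=0$. Therefore \eqref{z} becomes
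\begin{equation}\label{contour}
z^{(k)}=\int_\Gamma Z(\zeta)\sum_{l<k}p_{l+1,k}(\zeta)E_lx^{(l)}\,d\zeta.
\end{equation}
In particular, $\|z^{(k)}\|\le C\delta_k\max_{l<k}\|x^{(l)}\|$. Since $(y^{(k)})$ is bounded and $\delta_k\to0$, the sequence $x^{(k)}=y^{(k)}-z^{(k)}$ is bounded. It follows that $z^{(k)}\to0$, that is,
\begin{equation}\label{xlim}
x^{(k)}\to\bar y.
\end{equation}
The residual $Q^*x^{(k)}$ thus tends to zero. To control \eqref{d}, we need \eqref{xlim} in a stronger norm.

\subsubsection{Convergence of the misfit in a projective norm}

For a family $\xi=(\xi^{(k)})_{k\in J}$ in $\hat U$ indexed by $J=\{m,\dots,n-1\}$, let
\[
|\xi|_J:=\inf\Big\{\sum_j\|h_j\|:\ \xi^{(k)}=\sum_jc_{jk}h_j\ \text{ for }k\in J,\ \ |c_{jk}|\le1\Big\},
\]
where the sums are finite. This is a norm lying between $\max_k\|\xi^{(k)}\|$ and $\sum_k\|\xi^{(k)}\|$.

\begin{lemma}\label{tensor}
Let $B$ be a bounded operator on $\hat U$.
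\begin{itemize}
\item[(i)] $|\xi|_J\le\|\xi^{(m)}\|+\sum_{k=m}^{n-2}\|\xi^{(k+1)}-\xi^{(k)}\|$.
\item[(ii)] If scalars $a_{kl}$ satisfy $\sum_{l\in J}|a_{kl}|\le a$ for all $k\in J$, then
$\big|\big(\sum_{l\in J}a_{kl}B\xi^{(l)}\big)_k\big|_J\le a\|B\|\,|\xi|_J$.
\item[(iii)] If polynomials $f_k$ satisfy $\sqrt t\sum_{k\in J}|f_k(t)|\le a$ on $[0,\|Q\|^2]$, then
$\big\|\sum_{k\in J}Q^*f_k(G)B\xi^{(k)}\big\|\le a\|B\|\,|\xi|_J$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), write $\xi^{(k)}$ as a telescoping sum. For (ii) and (iii), it suffices to treat $\xi^{(k)}=c_kh$ with $|c_k|\le1$ and to prove the bounds with $\|h\|$ in place of $|\xi|_J$. Then (ii) is immediate. Part (iii) follows from $\|Q^*f(G)\|\le\sup_{0\le t\le\|Q\|^2}\sqrt t\,|f(t)|$ with $f=\sum_kc_kf_k$.
\end{proof}

For large $n$, let $m$ be the largest index with $S_m\le S_n/2$, and let $J=\{m,\dots,n-1\}$. As $n\to\infty$, we have $m\to\infty$ and $S_m/S_n\to1/2$. We claim that
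\begin{equation}\label{claim}
|x-\bar y|_J\to0.
\end{equation}

First consider $y$. For fixed $j$, large $n$ and $k\in J$,
\[
y^{(k+1)}-y^{(k)}=-g_k(G)\,G\,p_{j,k}(G)(y^{(j)}-\bar y).
\]
By \eqref{sector}, this has norm at most $C\alpha_k\|y^{(j)}-\bar y\|/(S_m-S_j)$. Lemma \ref{tensor}(i) gives $\limsup_n|y-\bar y|_J\le C\|y^{(j)}-\bar y\|$, with $C$ independent of $j$. Hence $|y-\bar y|_J\to0$.

Next fix $\zeta\in\Gamma\setminus\{0\}$, and view the integrand of \eqref{contour} as a family indexed by $k\in J$. Its terms $l<m$ add up to
\[
p_{m,k}(\zeta)\,h,\qquad h:=Z(\zeta)\sum_{l<m}p_{l+1,m}(\zeta)E_lx^{(l)}.
\]
Here $|p_{m,k}(\zeta)|\le1$ and $h$ does not depend on $k$. So this family has norm at most $\|h\|\le C\Psi_m(|\zeta|)$. By \eqref{dom}, the remaining terms are
\[
\sum_i\ \sum_{m\le l<k}b_{i,l}\,p_{l+1,k}(\zeta)\,Z(\zeta)D_ix^{(l)}.
\]
By Lemma \ref{tensor}(ii), this family has norm at most $C\Psi_m(|\zeta|)\,|x|_J$. Integrating over $\Gamma$, we get
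\[
|z|_J\le C\delta_m\big(1+|x|_J\big)\le C\delta_m\big(1+|y|_J+|z|_J\big).
\]
The quantity $|z|_J$ is finite, $|y|_J$ stays bounded, and $\delta_m\to0$. Thus $|z|_J\to0$, which proves \eqref{claim}.

\subsubsection{Conclusion}

Split \eqref{d} as
\[
d^{(n)}=\sum_{k<n}Q^*p_{k+1,n}(G)E_k\bar y
+\Big(\sum_{k<m}+\sum_{k\in J}\Big)Q^*p_{k+1,n}(G)E_k(x^{(k)}-\bar y).
\]

The first sum equals $\sum_iQ^*f_{i,n}(G)D_i\bar y$, with $f_{i,n}:=\sum_{k<n}b_{i,k}p_{k+1,n}$. By Lemma \ref{psi}, the functions $\sqrt t\,f_{i,n}(t)$ are uniformly bounded on $[0,\|Q\|^2]$ and tend to zero pointwise. By the spectral theorem, the $i$th term tends to zero and is bounded by $C\|D_i\|$. So the first sum tends to zero.

For $k<m$, we have $\|Q^*p_{k+1,n}(G)\|\le\sup_{t\ge0}\sqrt t\,e^{-ctS_n/2}\le CS_n^{-1/2}$. The second sum is therefore bounded by
\[
CS_n^{-1/2}\sum_{k<n}\beta_k\|x^{(k)}-\bar y\|,
\]
which tends to zero by \eqref{S2}, \eqref{xlim} and $S_n\to\infty$.

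For the third sum, apply Lemma \ref{tensor}(iii) to each $D_i$, with $f_k=b_{i,k}p_{k+1,n}$. With Lemma \ref{psi}, this bounds the sum by $C|x-\bar y|_J$, which tends to zero by \eqref{claim}. Proposition \ref{core} and Theorem \ref{main} are proved.

\subsection{Sharpness}

\begin{proposition}\label{sharp}
Let $(\alpha_n)$ and $(\beta_n)$ be nonnegative sequences for which \eqref{S2} fails. There are $Q$ and $B$ of norm one, and $w$ with $M_{Q,w}=\{0\}$, such that \eqref{OP} with $E_n=\beta_nB$ and $u^{(0)}=0$ has unbounded iterates.
\end{proposition}

\begin{proof}
Let $\tau_j:=2^{-j}$ for $j\ge0$. Take $U=\ell^2$, $\hat U=\ell^2\oplus\ell^2$, $Qu=((\tau_ju_j)_j,0)$, $B(y,y')=(y',0)$, and $w=(0,h)$ with $h\in\ell^2$. Then $u^{(n)}=(h_j\xi_n(\tau_j))_j$, where $\xi_0(\tau)=0$ and
\[
\xi_{n+1}(\tau)-\xi_n(\tau)=\tau\beta_n-\tau^2\alpha_n\xi_n(\tau).
\]
Suppose that the iterates are bounded for every $h$. The uniform boundedness principle gives $\sup_{n,j}|\xi_n(\tau_j)|<\infty$. Summing the recurrence yields
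\begin{equation}\label{dyadic}
\sum_{k=m}^{n-1}\beta_k\le C\big(\tau_j^{-1}+\tau_j(S_n-S_m)\big).
\end{equation}
Choosing $\tau_j$ within a fixed factor of $(1+S_n-S_m)^{-1/2}$ gives \eqref{S2}, a contradiction.
\end{proof}

The last step only needs \eqref{dyadic} for $j$ and $m$ beyond fixed thresholds. We will use it in that form below.

\subsection{Prior work}

The case $E_n=0$ of Theorem \ref{main}(a) is \cite[Theorem 4.1]{Thao}. The passage from residual extinction to divergence in Section \ref{sec:rec} is also taken from \cite{Thao}. Tolerance to summable errors is classical for Krasnoselskii--Mann iterations \cite{Combettes}. With a constant step, condition (b) allows $\|E_n\|$ of order $n^{-1/2}$, which is not even square-summable. Square-function estimates and sectorial contour integrals are standard tools for analytic semigroups, and $|\cdot|_J$ is the projective tensor norm of $\ell^\infty(J)\otimes\hat U$ \cite{Ryan}.

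\section{Periodic projections with varying relaxation}

For $s\in\{2,3\}$, let $\mathscr W_s$ be the set of nonnegative sequences such that
\begin{equation}\label{W}
\alpha_n\to0,\qquad\sum_{n\ge0}\alpha_n=\infty,\qquad
\sup_{m<n}\frac{\sum_{k=m}^{n-1}\alpha_k^s}{\big(1+\sum_{k=m}^{n-1}\alpha_k\big)^{1/2}}<\infty.
\end{equation}
We call $(\alpha_n)$ \emph{universal} for $\omega$ if \eqref{sweep} has Property \ref{P} for all closed affine subspaces $W_1,\dots,W_N$ of every Hilbert space.

\begin{theorem}\label{proj}
Let $N\ge3$, $\alpha_n\ge0$ and $\sup_n\alpha_n<2$.
\begin{itemize}
\item[(i)] If $\omega$ is not neutral, then $(\alpha_n)$ is universal if and only if it belongs to $\mathscr W_2$.
\item[(ii)] If $K=0$, in particular if $\omega$ is a palindrome, then $(\alpha_n)$ is universal if and only if it belongs to $\mathscr W_3$.
\item[(iii)] For every other neutral word, the equivalence in (ii) holds provided that $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$.
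\end{itemize}
In each case, if only the last condition of \eqref{W} fails, then some instance with $M_{Q,w}\ne\emptyset$ has unbounded iterates.
\end{theorem}

In the proof, $s$ is given by \eqref{sX} and $\beta_n:=\alpha_n^s+\eta_n$. Here $\eta_n:=|\alpha_{n+1}-\alpha_n|$ in case (iii), and $\eta_n:=0$ otherwise.

\subsection{Sufficiency}\label{sec:suff}

Suppose first only that $\alpha_n\to0$. Take $g_n=g_{\alpha_n}$, $R=N+1$ and $\vartheta=\pi/4$. By \eqref{second},
\[
|\varphi_n(\zeta)|^2=1-2\nu\alpha_n\operatorname{Re}\zeta+O(\alpha_n^2|\zeta|)\le1-\nu\alpha_n|\zeta|,\qquad\zeta\in\Delta,
\]
for large $n$. So \eqref{nf} and \eqref{sector} hold from some index $n_0$ on, with $n_0$ and all constants independent of the subspaces. The sequence $(\beta_n)$ satisfies \eqref{S1}. Expanding $D$ and $F$ in powers of $\alpha_n/a_0$ shows that it dominates $(E_n)_{n\ge n_0}$.

If $(\alpha_n)\in\mathscr W_s$, then \eqref{S2} holds too. By Proposition \ref{core}, $(\tilde u^{(n)})_{n\ge n_0}$ has Property \ref{P} and $Q\tilde u^{(n)}-w$ is bounded. Hence
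\[
u^{(n)}-\tilde u^{(n)}=\alpha_nQ^*X(I-\alpha_nGX)^{-1}(Q\tilde u^{(n)}-w)\longrightarrow0.
\]
With \eqref{restart}, this gives Property \ref{P} for $(u^{(n)})$.

\subsection{Necessity}

\subsubsection{The first two conditions}

Let $(\alpha_n)$ be universal, and suppose that $\sum\alpha_n<\infty$. In $\mathbb R^2$, let $W_1,W_2$ be distinct lines through $0$, and let the other subspaces be $\mathbb R^2$. Take a unit vector $u^{(0)}\in W_1$ at distance $\tau$ from $W_2$. Each $P_{W_i}^{\alpha_k}$ is nonexpansive and moves $u^{(0)}$ by at most $\alpha_k\tau$. So $\|u^{(n)}-u^{(0)}\|\le\tau L\sum_k\alpha_k$. For small $\tau$, this prevents convergence to the unique minimizer $0$. Hence $\sum\alpha_n=\infty$.

For the first condition, we use the following system in $\mathbb R^2$, where $e_\theta:=(\cos\theta,\sin\theta)$:
\begin{equation}\label{test}
Q_1=Q_2=\langle e_0,\cdot\rangle,\quad Q_3=\langle e_\theta,\cdot\rangle,\quad
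\hat U_i=\{0\}\ \ (i>3),\quad w=(1,-1,0).
\end{equation}
It satisfies $Q^*w=0$, and $M_{Q,w}=\{0\}$ for $0<\theta<\pi/2$. Suppose that $(\alpha_n)$ has a cluster value $\alpha\in(0,2)$. By continuity, $T_{\Lambda(\alpha)}0=0$ for all these $\theta$.

Relabel the letters so that $\omega$ starts with one or more $1$'s followed by a $3$. Delete the letters above $3$, which act as the identity. Divide the rest into maximal runs of letters from $\{1,2\}$ and maximal runs of $3$'s. Let $P$ and $P'$ project onto $\mathbb Re_0$ and $\mathbb Re_\theta$. A run of length $r$ acts, according to its type, as
\[
u\mapsto(I-aP)u+be_0\quad\text{or}\quad u\mapsto(I-aP')u,\qquad a=1-(1-\alpha)^r\ne0.
\]
The scalar $b$ does not depend on $\theta$, and $b=a$ for the first run.

Let $m$ be the number of runs of $3$'s. Expanding the composition, the second coordinate of $T_{\Lambda(\alpha)}0$ is a linear combination of the second coordinates of $(P'P)^ke_0$ for $1\le k\le m$. These are the linearly independent functions $\sin\theta\cos^{2k-1}\theta$. Exactly one term gives $k=m$. It starts from the first run, takes $P'$ from every run of $3$'s, and takes $P$ from every run between them. Its coefficient is, up to sign, a product of nonzero numbers $a$. This contradiction shows that $\alpha_n\to0$.

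\subsubsection{No word cancels the leading perturbation}

\begin{lemma}\label{barrier}
For every word with $N\ge3$, there are a finite-dimensional projection system $Q$ and orthogonal vectors $q,w\in\mathcal N(Q^*)$ such that $\langle q,D(0)w\rangle\ne0$.
\end{lemma}

\begin{proof}
It suffices to find a system for which the compression $D_0$ of $D(0)$ to $\mathcal N(Q^*)$ is not a multiple of the identity. We can then take a nonzero $w$ that is not an eigenvector of $D_0$, and let $q$ be the component of $D_0w$ orthogonal to $w$.

Suppose that $\omega$ is not neutral. Take $H=\mathbb R$ and $Q_i=1$ for all $i$. Then $D(0)=-K$, and $\mathcal N(Q^*)$ consists of the vectors with zero sum. With $(\mathbf e_i)$ the standard basis of $\mathbb R^N$,
\[
\langle\mathbf e_i-\mathbf e_l,K(\mathbf e_j-\mathbf e_l)\rangle=K_{ij}+K_{jl}+K_{li}.
\]
So $D_0$ is nonzero and skew-symmetric, as required.

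Suppose now that $\omega$ is neutral, and consider \eqref{test}. Let $\nu_i(k)$ count the letter $i$ in $(i_1,\dots,i_k)$, and put $\rho_k:=\nu_1(k)-\nu_2(k)$. In $\Lambda_3$, fix the middle index and sum over the other two. Since $\rho_L=0$, this gives
\[
\langle w,\Lambda_3w\rangle=-\sum_{k:\,i_k\in\{1,2\}}\rho_k\rho_{k-1}-\cos^2\theta\sum_{k:\,i_k=3}\rho_k^2.
\]
Moreover,
\[
GXw=(\chi_1-\chi_2)(1,1,\cos\theta),\qquad
\sum_{k:\,i_k=3}\rho_k=\nu_{31}-\nu_{32}=\nu(\chi_1-\chi_2).
\]
By \eqref{third}, there is a constant $c_0$ independent of $\theta$ such that
\[
\langle w,D(0)w\rangle=c_0-\Sigma\cos^2\theta,\qquad
\Sigma:=\sum_{k:\,i_k=3}(\rho_k-\chi_1+\chi_2)^2.
\]
If $\Sigma>0$, take the direct sum of the systems with $\theta=0$ and $\theta=\pi/2$. The quadratic form of $D_0$ then takes different values on two vectors of equal norm, and we are done. The same argument applies after any permutation of the letters $1,2,3$.

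It remains to exclude the case where $\Sigma=0$ for all these permutations. Call $\nu_i(k)-\chi_i$ the height of the letter $i$ at position $k$. In this case, whenever one of the three letters occurs, the other two have equal heights. Rename them so that their first occurrences come in the order $1,2,3$. The first $1$ shows that $\chi_2=\chi_3$. At the first $2$, the letters $1$ and $3$ both have height $-\chi_3$, while $2$ has a larger height. This remains true until the next occurrence of $1$ or $3$, which exists because $3$ has not yet occurred. At that position, the heights of the other two letters differ. This is a contradiction.
\end{proof}

\subsubsection{The third condition}

Assume that $\alpha_n\to0$, that $S_n\to\infty$, and that the iterates are bounded whenever $M_{Q,w}\ne\emptyset$. We derive the last condition of \eqref{W}. This proves both the necessity and the final assertion of Theorem \ref{proj}.

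Take $Q:H_0\to\hat U$, $q$ and $w$ from Lemma \ref{barrier}, and let $\gamma:=\langle q,D(0)w\rangle\ne0$. For $0<\tau\le1$, define on $H_0\oplus\mathbb R$
\[
Q_\tau(u,t):=B_\tau(Qu+\tau tq),\qquad w_\tau:=B_\tau^{-1}w,\qquad
B_\tau:=\bigoplus_i\big(I+\tau^2\langle q_i,\cdot\rangle q_i\big)^{-1/2}.
\]
The factor $B_\tau=I+O(\tau^2)$ makes $Q_\tau$ a projection system. Let $A_\tau:=Q_\tau^*Q_\tau$ and $f:=(0,1)$. Since $q$ and $w$ are orthogonal elements of $\mathcal N(Q^*)$,
\begin{equation}\label{thin}
Q_\tau^*w_\tau=0,\qquad Q_\tau f=\tau B_\tau q,\qquad\|A_\tau f\|\le C\tau^2.
\end{equation}
Let $u_\tau^{(n)}$ be the iterates of this system started at $0$.

Consider the direct sum of these systems over $\tau_j=2^{-j}$, with data $(h_jw_{\tau_j})_j$ for $h\in\ell^2$. It has the minimizer $0$, and its iterates from $0$ are $(h_ju_{\tau_j}^{(n)})_j$. They are bounded for every $h$, so the uniform boundedness principle gives $\sup_{n,j}\|u_{\tau_j}^{(n)}\|<\infty$. The vectors $\tilde u_{\tau_j}^{(n)}$ are then uniformly bounded as well. From now on $\tau$ ranges over the $\tau_j$, and constants do not depend on it.

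With $n_0$ as in Section \ref{sec:suff}, \eqref{nf} and \eqref{thin} give
\begin{equation}\label{rec}
\tilde u_\tau^{(n+1)}=\varphi_n(A_\tau)\tilde u_\tau^{(n)}-Q_\tau^*E_{n,\tau}(Q_\tau\tilde u_\tau^{(n)}-w_\tau),\qquad n\ge n_0,
\end{equation}
where $\|E_{n,\tau}\|\le C\beta_n$. Unrolling this recurrence and using \eqref{sector}, we obtain
\[
\|A_\tau\tilde u_\tau^{(n)}\|\le\frac{C}{1+S_n-S_{n_0}}+C\sum_{k=n_0}^{n-1}\frac{\beta_k}{(1+S_n-S_k)^{3/2}}.
\]
Comparison with an integral gives $\sum_{k<n}\alpha_k(1+S_n-S_k)^{-3/2}\le2$. By \eqref{S1}, the right-hand side therefore tends to zero, as in Lemma \ref{psi}. Since $\|Q_\tau u\|^2\le\|A_\tau u\|\|u\|$, we conclude that $Q_\tau\tilde u_\tau^{(n)}\to0$ uniformly in $\tau$.

Now pair \eqref{rec} with $f$. Writing $D_\tau$ for the series $D$ of the system $Q_\tau$, we get from \eqref{thin}
\begin{gather*}
\langle f,\tilde u_\tau^{(n+1)}-\tilde u_\tau^{(n)}\rangle=\tau\alpha_n^s\gamma_{n,\tau}+O(\tau^2\alpha_n+\tau\eta_n),\\
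\gamma_{n,\tau}:=\big\langle B_\tau q,\,D_\tau(\alpha_n)(w_\tau-Q_\tau\tilde u_\tau^{(n)})\big\rangle.
\end{gather*}
As $Q_\tau Q_\tau^*\to G$, Lemma \ref{normal} shows that $\gamma_{n,\tau}\to\gamma$ when $n\to\infty$ and $\tau\to0$ jointly. Hence $\gamma_{n,\tau_j}/\gamma\ge1/2$ for $n$ and $j$ beyond fixed thresholds. Sum the identity over an interval of such indices. The left-hand side telescopes to a bounded quantity, and $\sum\eta_n<\infty$. This gives \eqref{dyadic} with $\alpha_k^s$ in place of $\beta_k$, and hence the last condition of \eqref{W}. Theorem \ref{proj} is proved.

\subsection{Monotone relaxation}

\begin{corollary}\label{mono}
Let $N\ge3$, let $\omega$ be any word, and let $(\alpha_n)$ be nonincreasing in $[0,2)$. Then $(\alpha_n)$ is universal for $\omega$ if and only if $\sum_n\alpha_n=\infty$ and
\[
\alpha_n=\begin{cases}O(n^{-1/5})&\text{if $\omega$ is neutral},\\ O(n^{-1/3})&\text{otherwise.}\end{cases}
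\]
\end{corollary}

\begin{proof}
The sequence has bounded variation, so Theorem \ref{proj} applies. If it lies in $\mathscr W_s$, then $\alpha_n^{s-1}S_n\le\sum_{k<n}\alpha_k^s\le C\sqrt{S_n}$ for large $n$. As $S_n\ge n\alpha_n$, it follows that $n\alpha_n^{2s-1}\le C$.

Conversely, suppose that $\alpha_k\le C(k+1)^{-1/(2s-1)}$, and put $b:=(s-1)/(2s-1)$. For any real $k_0\ge1$, separating the indices with $k+1\le k_0$ from the others gives
\[
\sum_{k=m}^{n-1}\alpha_k^s\le Ck_0^b+Ck_0^{-b}(S_n-S_m).
\]
Choosing $k_0^b=\sqrt{1+S_n-S_m}$ yields the last condition of \eqref{W}.
\end{proof}

Without monotonicity, a universal sequence need not belong to any $\ell^p$ with $p<\infty$. Take $\alpha_n=1/(n+1)$, except that $\alpha_{n_j}=1/\log(j+2)$ for $j\ge1$. Choose the $n_j$ so that the terms strictly between $n_j$ and $n_{j+1}$ add up to at least $j$. An interval containing $r$ of the $n_j$ has $\sum\alpha_k\ge r(r-1)/2$ and $\sum\alpha_k^2\le r+2$. So this sequence lies in $\mathscr W_2\subset\mathscr W_3$.

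\subsection{Application to alternating projections with a constraint subspace}

Formula \eqref{Lambda} does not use $Q_iQ_i^*=I$. It therefore holds for sweeps of the maps $u\mapsto u-\alpha Q_i^*(Q_iu-w_i)$ with arbitrary bounded $Q_i$. The operators $\Lambda(\alpha)-\nu\alpha I$ are $O(\alpha^2)$ and lie in a finite-dimensional space. By Theorem \ref{main}(b) and \eqref{restart}, such sweeps have Property \ref{P} for every $(\alpha_n)\in\mathscr W_2$.

With $Q_i=P_{V_i^\perp}|_U$, this applies to the direct extension of the iteration of \cite{Thao},
\[
u^{(n+1)}=(P_UP_{W_N}^{\alpha_n})\cdots(P_UP_{W_1}^{\alpha_n})u^{(n)},\qquad u^{(0)}\in U.
\]
Here $M_{Q,w}$ is the set of minimizers of $\sum_i\operatorname{dist}(u,W_i)^2$ over $U$. For $N\ge3$, Theorem \ref{proj}(i) with $U=H$ shows that no other nonnegative sequence with $\sup_n\alpha_n<2$ works for all data.

\subsection{Connection to prior work}

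Censor, Eggermont and Gordon \cite{CEG} showed that, in finite dimension, the limit cycles of relaxed projections onto affine subspaces approach a least-squares solution as a constant relaxation tends to zero. Bauschke and Edwards \cite{BE} extended this to Hilbert space under a regularity assumption. De Pierro \cite{DP} conjectured the same for convex sets. He also conjectured convergence of the cyclic iteration whenever a least-squares solution exists, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Positive results on the cycles are in \cite{BCC}, and a counterexample with compact convex sets is in \cite{CRW}. For affine subspaces and one coefficient per sweep, Theorem \ref{proj}(i) identifies exactly the sequences for which the second assertion holds.

For linear systems in finite dimension, the first two conditions of \eqref{W} suffice \cite{JW}. For incremental methods in $\mathbb R^d$ with $\sum\alpha_n=\infty$, the condition $\sum\alpha_n^2<\infty$ gives convergence of the iterates on convex problems \cite{Bertsekas}, and $\sum\alpha_n^3<\infty$ gives vanishing gradients on smooth problems \cite{LMQ}. The cubic condition is also what Theorem \ref{main}(a) requires of a sweep with small steps, so the exponent $1/3$ is familiar on the sufficiency side. Theorem \ref{proj} gives the exact class, which is strictly larger, and shows how it depends on the order of the projections.

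Cancelling a second-order error by a palindromic order is Strang's idea \cite{Strang}. The change of variable in Lemma \ref{normal} is known as processing in the theory of splitting methods. Lemma \ref{barrier} is a counterpart, for projections, of the order barrier for splittings with positive coefficients \cite{BC}.

\section{Conclusion}

The strong convergence theorem for the Landweber iteration remains valid with operator steps, and \eqref{S2} is the sharp growth condition on their non-scalar part. This carries the result from two affine subspaces to any finite number. For monotone relaxation, the periodic orders that use the subspaces equally often fall into exactly two classes, with critical exponents $1/3$ and $1/5$.

Two questions are left open. One is whether bounded variation can be dropped in Theorem \ref{proj}(iii). The other is the exact tolerance to operator perturbations when the steps approach $2/\|Q\|^2$, where we have only the sufficient condition of Theorem \ref{main}(a).

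\end{document}
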